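\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\MSE}{\operatorname{MSE}}

\title{Markovian stochastic approximation with reversible kernels:\\
finite-time bounds without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

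\begin{document}
\maketitle

\begin{abstract}
Guarantees for stochastic approximation driven by a parameter-dependent Markov chain are usually expressed through the rate of ergodicity of the kernels. We show that, for reversible kernels, this rate can be replaced by the error of ordinary equilibrium averages of two functions: the update and the score of the invariant law. We consider a single chain started in equilibrium, a constant step size and a finite horizon. The update is assumed bounded. The update and the logarithms of the invariant and transition densities are assumed regular in the parameter, uniformly in the state. When the equilibrium error is small near the mean flow, it bounds in probability the distance of the iterates from that flow. The loss is polynomial in the dimension, the horizon, the regularity constants and the sensitivity of the flow, and logarithmic in the step size. No irreducibility, drift condition or spectral gap is needed. Conversely, iterates started at a root can stay near it with high probability only if the equilibrium averages of the update are accurate there. We apply the results to bounded exponential families and to expectation maximisation with particle independent Metropolis--Hastings sampling in bounded state space models. In the latter case the bound is polynomial in the length of the series, for a given horizon and sensitivity, even when the spectral gap is exponentially small.

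\medskip\noindent
\emph{Keywords:} asymptotic variance; entropy; expectation maximisation; particle Markov chain Monte Carlo; reversible Markov chain; stochastic approximation.
\end{abstract}

\section{Introduction}

Many estimation problems reduce to solving $h(\theta)=0$ for $\theta\in\R^d$, where
\[
h(\theta):=\int_\X H(\theta,x)\,\pi_\theta(\ud x)
\]
and the distribution $\pi_\theta$ is accessible only through a Markov kernel $P_\theta$ which leaves it invariant. Markovian stochastic approximation (SA) runs a single chain and updates the parameter after every transition. We study it with a constant step size $\gamma\in(0,1)$.

\begin{algorithm}\label{alg}
Fix $\theta_0\in\R^d$, draw $X_0\sim\pi_{\theta_0}$, and for $i\ge0$ let
\begin{align*}
X_{i+1}\mid X_0,\ldots,X_i&\sim P_{\theta_i}(X_i,\cdot),\\
\theta_{i+1}&=\theta_i+\gamma H(\theta_i,X_{i+1}).
\end{align*}
\end{algorithm}

One expects $\theta_i$ to remain close to $\vartheta(i\gamma)$, where $\vartheta$ is the mean flow
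\begin{equation}\label{eq:ode}
\dot\vartheta(t)=h(\vartheta(t)),\qquad\vartheta(0)=\theta_0 .
\end{equation}
The classical proof \cite{bmp} solves a Poisson equation for each kernel, and its estimates deteriorate with the ergodicity of $P_\theta$. Younes \cite{younes} showed that loss of ergodicity can make SA fail. One remedy is to restart the parameter and the chain whenever the parameter leaves a safe set \cite{amp}. Andrieu and Vihola \cite{av} instead confine the parameter to sets which expand with time; see also \cite{atv} for the unmodified recursion. They point out that their scheme never resets the chain, and suggest that this may be a significant advantage. To verify their conditions, they bound the rate of ergodicity on each projection set.

That rate can be far too pessimistic. The application in \cite{av} uses the particle independent Metropolis--Hastings (PIMH) sampler \cite{adh}. With enough particles this sampler estimates expectations well, but its spectral gap is typically exponentially small in the length of the time series, for every number of particles. A Gibbs sampler behaves in the same way if it has rare metastable states, or several modes which agree on the expectations of interest.

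The finite-time theory for parameter-dependent chains also rests on worst-case ergodic properties. Karimi, Miasojedow, Moulines and Wai \cite{kmmw} assume uniform bounds on the solutions of the Poisson equation and on their Lipschitz constants. The tube estimates of Li, Luo and Zhang \cite{llz} use geometric ergodicity uniformly in $\theta$, and the analysis of persistent contrastive divergence in \cite{vad} uses mixing of the frozen dynamics. If the noise does not depend on $\theta$, averaging assumptions are known to suffice for convergence \cite{lp}. For linear recursions with such noise, the asymptotic variance governs the error after a burn-in determined by the mixing time \cite{mpwb}.

We ask whether Markovian SA needs anything more than the Monte Carlo integration on which it is built. Freeze $\theta$, start the chain from $\pi_\theta$, and average $H(\theta,\cdot)$ and the score $\nabla_\theta\log\pi_\theta$ over about $1/\gamma$ steps. Let $\eps\ge\sqrt\gamma$ bound the root mean square error of these averages for $\theta$ in a tube of radius of order $\delta$ around the mean flow. Suppose that the kernels are reversible and that, in this tube, the boundedness and regularity assumptions of Condition~\ref{cond:reg} hold. Our main result, Theorem~\ref{thm:main}, states that for $T\ge1$
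\begin{equation}\label{eq:intro}
\P\Bigl(\max_{i\le T/\gamma}|\theta_i-\vartheta(i\gamma)|>\delta\Bigr)
\le C\Lambda\,d\,T\bigl(T+\log(1/\gamma)\bigr)\Bigl(\frac\eps\delta+\delta\Bigr).
\end{equation}
Here $C$ is an absolute constant and $\Lambda$ measures the sensitivity of the mean flow, with $\Lambda=1$ for concave maximisation. No mixing property enters, and the kernels may be reducible.

If the two asymptotic variances are at most $\sigma^2\ge1$, one can take $\eps=\sigma\sqrt\gamma$. The number of iterations required is then linear in $\sigma^2$, up to logarithms. Under the same assumptions as \eqref{eq:intro}, Theorem~\ref{thm:sample} shows that the chain also yields an approximate sample from $\pi_{\vartheta(T)}$. Theorem~\ref{thm:converse} is a converse at the roots of $h$: if the iterates stay near a root, the equilibrium averages of $H$ there must be accurate. We do not treat non-reversible kernels, unbounded updates or an infinite horizon, and we have not optimised the polynomial factors.

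The closest earlier results concern annealing, where the parameter follows a schedule fixed in advance. Sivak and Crooks \cite{sc} identified the integrated autocovariance of the score as the relevant quantity in the linear response regime. Guo, Tao and Chen \cite{gtc} bounded the error of annealed Langevin dynamics by the action of the curve of targets, without isoperimetry. Bounds from weak Poincar\'e inequalities appear in \cite{hmrw}, and bounds of action type for reversible jump processes in \cite{hjlwz}.

The additional difficulty in SA is that the schedule is computed from the chain itself, so it might steer the chain towards its rare traps. A change of measure to the deterministic schedule does not exclude this. Fluctuations of size $\sigma\sqrt\gamma$ sustained for $T/\gamma$ steps lead to a relative entropy bound of order $\sigma^2T$, however small $\gamma$ is.

Our proof shows that reversibility removes the leading effect of this feedback. A random time change first gives the kernels near $\vartheta(t)$ a common invariant law. The joint law of the parameter and the chain can then produce only a limited amount of entropy, so it nearly satisfies detailed balance at most times. The feedback perturbs the transition rates symmetrically, and under detailed balance a symmetric perturbation does not move the law of the chain.

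Three classical ideas are used along the way. These are the resolvent approximation of Kipnis and Varadhan \cite{kv}, the control of Dirichlet forms by entropy production as in Guo, Papanicolaou and Varadhan \cite{gpv}, and the approximate invariance of $\ud\theta\,\pi_\theta(\ud x)$ which underlies Anosov's averaging theorem \cite{anosov}.

Section~\ref{sec:stability} derives \eqref{eq:intro} from a bound on the noise, which is established in Section~\ref{sec:noise}. Section~\ref{sec:converse} contains the sampling result and the converse. Section~\ref{sec:app} applies the theory to maximum likelihood estimation.

\section{General stability results}\label{sec:stability}

We write $|\cdot|$ for the Euclidean norm and the associated operator norms, and $u\cdot v$ for the inner product. The letters $C$ and $c$ stand for positive absolute constants whose values may change. The constants in $O(\cdot)$ are also absolute. All functions and kernels are jointly measurable. Our assumptions concern only an open set $\cR\subset\R^d$, outside which the recursion may be defined arbitrarily.

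\begin{condition}\label{cond:reg}
The following hold for $\theta,\theta'\in\cR$ and $x,y\in\X$.
\begin{enumerate}
\item[(i)] The law $\pi_\theta$ has a positive density $\pi_\theta(x)$ with respect to a fixed $\sigma$-finite measure. We have $|H(\theta,x)|\le1$. The maps $\theta\mapsto H(\theta,x)$ and $\theta\mapsto\log\pi_\theta(x)$ are twice continuously differentiable, with first and second derivatives of norm at most one.
\item[(ii)] The kernel $P_\theta$ is $\pi_\theta$-reversible, and
\[
P_\theta(x,\ud y)=\xi_\theta(x,y)K(x,\ud y)+r_\theta(x)\delta_x(\ud y),
\]
where $K$ is a fixed sub-Markov kernel, $r_\theta\ge0$, $\xi_\theta>0$ and
$|\log\xi_\theta(x,y)-\log\xi_{\theta'}(x,y)|\le|\theta-\theta'|$.
\end{enumerate}
\end{condition}

\begin{remark}\label{rem:scale}
The bounds by one are a choice of units. Suppose that $|D^jH|\le BL^j$ for $j=0,1,2$, that $|D^j\log\pi_\theta|\le L^j$ for $j=1,2$, and that $\log\xi_\theta$ is $L$-Lipschitz. Then $(L\theta_i)$ follows Algorithm~\ref{alg} with step size $BL\gamma$ and update $H(\cdot/L,\cdot)/B$, and Condition~\ref{cond:reg} holds. Our results then apply with $(\gamma,T,\delta)$ replaced by $(BL\gamma,BLT,L\delta)$.
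\end{remark}

Denote $\bar H_\theta(x):=H(\theta,x)-h(\theta)$ and $s_\theta(x):=\nabla_\theta\log\pi_\theta(x)$. Both are centred under $\pi_\theta$, are bounded by two, and have $L^2(\pi_\theta)$-norm at most one. Differentiation under the integral gives $|Dh|\le2$ and $|D^2h|\le5$ on $\cR$. The measure
\[
Q_\theta(\ud x,\ud y):=\pi_\theta(\ud x)\xi_\theta(x,y)K(x,\ud y)
\]
is symmetric and has mass at most one. The Dirichlet form of $P_\theta$ is
\[
\cE_\theta(\varphi):=\pi_\theta\bigl(\varphi\cdot(I-P_\theta)\varphi\bigr)=\frac12\int|\varphi(y)-\varphi(x)|^2Q_\theta(\ud x,\ud y).
\]

\subsection{The equilibrium error}

For a vector-valued $f\in L^2(\pi_\theta)$, define
\[
\hat f:=\gamma(\gamma I+I-P_\theta)^{-1}f
\qquad\text{and}\qquad
\eps_\theta(f):=\pi_\theta(f\cdot\hat f)^{1/2}.
\]
The map $f\mapsto\hat f$ is a mixture of the powers of $P_\theta$, so $\sup|\hat f|\le\sup|f|$. We have
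\begin{equation}\label{eq:resolvent}
f=\hat f+\gamma^{-1}(I-P_\theta)\hat f,
\qquad
\eps_\theta(f)^2=\pi_\theta(|\hat f|^2)+\gamma^{-1}\cE_\theta(\hat f).
\end{equation}
By the Cauchy--Schwarz inequality, $\eps_\theta$ is therefore the dual norm
\begin{equation}\label{eq:dual}
\eps_\theta(f)=\sup\bigl\{\pi_\theta(f\cdot\varphi):\ \pi_\theta(|\varphi|^2)+\gamma^{-1}\cE_\theta(\varphi)\le1\bigr\}.
\end{equation}
The only dynamical quantity in our upper bounds is
\[
\eps:=\sqrt\gamma\vee\sup_{\theta\in\cR}\bigl[\eps_\theta(\bar H_\theta)\vee\eps_\theta(s_\theta)\bigr]\le1 .
\]
The next result collects standard estimates which interpret it.

\begin{proposition}\label{prop:eps}
Let $f:\X\to\R^d$ satisfy $\pi_\theta(f)=0$, $\pi_\theta(|f|^2)\le1$ and $|f|\le2$. Let $\MSE_m:=\E|m^{-1}\sum_{i=1}^mf(Y_i)|^2$, where $(Y_i)$ is the $P_\theta$-chain started from $\pi_\theta$.
\begin{enumerate}
\item[(i)] If $m\le1/\gamma$, then $\eps_\theta(f)^2\le4\MSE_m+\gamma$. If $m\ge1/\gamma$, then $\MSE_m\le5\eps_\theta(f)^2$.
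\item[(ii)] The asymptotic variance $\sigma^2_\theta(f):=\lim_mm\MSE_m$ satisfies $\eps_\theta(f)^2\le\gamma(\sigma_\theta^2(f)+1)/2$.
\item[(iii)] Let $\mathcal G$ be a sub-$\sigma$-algebra on $\X$, and suppose that all bounded real $\varphi$ satisfy
\[
\pi_\theta\bigl(|\varphi-\pi_\theta(\varphi\mid\mathcal G)|^2\bigr)\le\alpha\,\cE_\theta(\varphi)+\beta\sup|\varphi|^2 .
\]
Then $\eps_\theta(f)\le\|\pi_\theta(f\mid\mathcal G)\|_{L^2(\pi_\theta)}+\sqrt{\alpha\gamma}+(4d\beta)^{1/4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\omega$ be the spectral measure of $f$ for $I-P_\theta$. It is carried by $[0,2]$ and has mass at most one. Then
\[
\eps_\theta(f)^2=\int\frac{\gamma}{\gamma+u}\,\omega(\ud u),
\qquad
\MSE_m=\int w_m\,\ud\omega,
\qquad
w_m(u):=\frac1{m^2}\sum_{i,j=1}^m(1-u)^{|i-j|}\in[0,1].
\]
For $u\le1$ and $l=\lceil m/2\rceil$, the inequality $(1-u)^l\le(1+lu)^{-1}$ gives
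\[
w_m(u)\ge\frac1{2m}\sum_{j<l}(1-u)^j\ge\frac1{2m}\,\frac l{1+lu}\ge\frac1{4(1+mu)} .
\]
For $u>1$ we have $\gamma/(\gamma+u)\le\gamma$. This proves the first part of (i). Summing the geometric series gives $w_m(u)\le1\wedge4/(mu)$, which is at most $5\gamma/(\gamma+u)$ when $m\ge1/\gamma$. This proves the second part.

Claim (ii) follows from the spectral formula $\sigma_\theta^2(f)=\int(2/u-1)\,\omega(\ud u)$. For (iii), write $\hat f$ as $\pi_\theta(\hat f\mid\mathcal G)$ plus a remainder. Applying the hypothesis to each coordinate and using \eqref{eq:resolvent},
\[
\eps_\theta(f)^2\le\|\pi_\theta(f\mid\mathcal G)\|_{L^2(\pi_\theta)}\,\eps_\theta(f)+\bigl(\alpha\gamma\,\eps_\theta(f)^2+4d\beta\bigr)^{1/2}.
\]
This quadratic inequality implies the claim.
\end{proof}

With trivial $\mathcal G$, the hypothesis in (iii) is a weak Poincar\'e inequality (e.g., \cite{alpw}), which tolerates rare traps of any depth. With $\mathcal G$ generated by a partition into modes, it requires no transitions between the modes.

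\subsection{Tracking the mean flow}

\begin{condition}\label{cond:tube}
We have $T\ge1$ and $\delta\in(0,1)$. The curve $\vartheta:[0,T]\to\R^d$ is $1$-Lipschitz, $\vartheta(0)=\theta_0$, and $\cR$ contains the closed ball of radius $6\delta$ around every $\vartheta(t)$.
\end{condition}

Given such a curve, we denote
\begin{gather*}
n:=\lfloor T/\gamma\rfloor,\qquad\kappa:=d\bigl(T+\log(1/\gamma)\bigr),\\
\tau:=n\wedge\inf\{i\le n:|\theta_i-\vartheta(i\gamma)|>\delta\},\qquad
M_j:=\gamma\sum_{i=1}^j\bar H_{\theta_{i-1}}(X_i).
\end{gather*}
When $\vartheta$ solves \eqref{eq:ode}, let $\Phi$ be the linearised flow, given by $\partial_t\Phi(t,s)=Dh(\vartheta(t))\Phi(t,s)$ and $\Phi(s,s)=I$. Set
\[
\Lambda:=\sup_{0\le s\le t\le T}|\Phi(t,s)|
\qquad\text{and}\qquad
p:=\Lambda T\kappa\Bigl(\frac\eps\delta+\delta\Bigr).
\]

\begin{theorem}\label{thm:main}
Assume Conditions~\ref{cond:reg} and~\ref{cond:tube} hold, with $\vartheta$ the solution of \eqref{eq:ode}. Then Algorithm~\ref{alg} satisfies
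\[
\P\Bigl(\max_{i\le n}|\theta_i-\vartheta(i\gamma)|>\delta\Bigr)\le Cp .
\]
\end{theorem}

\begin{proof}
We may assume that $p$ is smaller than a suitable absolute constant. Then $\gamma\le\eps^2\le\delta^2$ and $\Lambda T\delta\le p$. Let $a:=c\delta/(\Lambda T)$ with $c$ small. By Theorem~\ref{thm:noise} below, the event $\{\max_{j\le\tau}|M_j|\le a\}$ has probability at least $1-Cp$. It suffices to show that $|\theta_\tau-\vartheta(\tau\gamma)|\le\delta$ on this event.

For $t\le\tau\gamma$, put $\theta(t):=\theta_{\lfloor t/\gamma\rfloor}$. Then
\[
\theta(t)=\theta_0+\int_0^th(\theta(s))\,\ud s+M(t),\qquad|M(t)|\le a+\gamma .
\]
The function $y:=\theta-\vartheta-M$ is absolutely continuous and vanishes at zero. For $t<\tau\gamma$ we have $|\theta(t)-\vartheta(t)|\le2\delta$, so for almost every such $t$
\[
\dot y=h(\theta)-h(\vartheta)=Dh(\vartheta)\,y+O(a+\delta^2).
\]
Variation of constants gives $|\theta_\tau-\vartheta(\tau\gamma)|\le C\Lambda T(a+\delta^2)\le C(c+p)\delta$. This is at most $\delta$ if $c$ and $p$ are small enough.
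\end{proof}

\begin{corollary}\label{cor:variance}
In the setting of Theorem~\ref{thm:main}, suppose that $\sigma^2_\theta(\bar H_\theta)\vee\sigma_\theta^2(s_\theta)\le\sigma^2$ on $\cR$, with $\sigma\ge1$. Let $\eta\in(0,1)$. If
\[
\delta\le\frac\eta{\Lambda T\kappa}
\qquad\text{and}\qquad
\frac1\gamma\ge\sigma^2\Bigl(\frac{\Lambda T\kappa}{\eta\delta}\Bigr)^2,
\]
then $\max_{i\le n}|\theta_i-\vartheta(i\gamma)|\le\delta$ with probability at least $1-C\eta$.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:eps}(ii) gives $\eps\le\sigma\sqrt\gamma$, so $p\le2\eta$.
\end{proof}

\begin{remark}\label{rem:start}
If $X_0$ has a law other than $\pi_{\theta_0}$, its total variation distance from $\pi_{\theta_0}$ is added to the bound. If the recursion is equipped with projection sets $\cR_i$ as in \cite{av}, and $\cR_i$ contains the closed ball of radius $\delta$ around $\vartheta(i\gamma)$, then with probability at least $1-Cp$ no projection occurs during the first $n$ steps.
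\end{remark}

\section{Verifying the noise condition}\label{sec:noise}

In this section $\vartheta$ need not solve \eqref{eq:ode}. Our aim is the following bound.

\begin{theorem}\label{thm:noise}
Assume Conditions~\ref{cond:reg} and~\ref{cond:tube} hold. Then, for every $a\in(0,\delta]$,
\[
\P\Bigl(\max_{j\le\tau}|M_j|>a\Bigr)\le C\kappa\,\frac{\eps+\delta^2}{a}.
\]
\end{theorem}

The proof is given in Section~\ref{sec:noiseproof}. In Sections~\ref{sec:aux}--\ref{sec:marginal} we assume the two conditions and
\begin{equation}\label{eq:small}
d\sqrt\gamma\le\delta\le1/30 .
\end{equation}
There, $a$ may take any value in $(0,\infty]$.

\subsection{A time-changed process}\label{sec:aux}

Extend $\vartheta$ by $\vartheta(t):=\vartheta(T)$ for $t>T$. We shall run the algorithm on a new clock, whose steps we call ticks. Set
\[
b:=3\delta,\qquad t_k:=k\gamma/2,\qquad\vartheta_k:=\vartheta(t_k),\qquad k_T:=\lceil2(T+1)/\gamma\rceil\le5T/\gamma .
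\]
Let $\mathcal B_k\subset\cR$ be the closed ball of radius $2b$ around $\vartheta_k$. We abbreviate $\pi_{\vartheta_k}$ to $\pi_k$, and similarly write $P_k$, $Q_k$, $\cE_k$, $s_k$ and $\eps_k$. For $\theta\in\mathcal B_k$, Condition~\ref{cond:reg} gives
\begin{equation}\label{eq:ratios}
\Bigl|\log\frac{\ud\pi_\theta}{\ud\pi_k}\Bigr|\le|\theta-\vartheta_k|,
\qquad
\Bigl|\log\frac{\ud Q_\theta}{\ud Q_k}\Bigr|\le2|\theta-\vartheta_k|,
\end{equation}
and both densities are $C$-Lipschitz in $\theta\in\mathcal B_k$.

We augment the parameter with a noise sum and a clock, writing $z=(\theta,A,t)\in\R^{2d+1}$. Define
\[
\Psi_{x,y}(z):=\bigl(\theta+\gamma H(\theta,y),\ A+\gamma\bar H_\theta(x),\ t+\gamma\bigr).
\]
Let $G$ be the Markov kernel which, from $(z,x)$, draws $y\sim P_\theta(x,\cdot)$ and moves to $(\Psi_{x,y}(z),y)$.

On $\{\theta\in\mathcal B_k\}$ the map $\Psi_{x,y}$ is injective, because $\gamma H(\cdot,y)$ is a contraction. It moves points by at most $3\gamma$, and its Jacobian is
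\[
J(\theta,y)=\det\bigl(I+\gamma D H(\theta,y)\bigr)\in[e^{-2d\gamma},e^{2d\gamma}].
\]
By the contraction principle, its image contains $\{|\theta-\vartheta_k|\le b\}$.

The \emph{auxiliary process} starts from $(Z_0',X_0)$. Here $Z_0'$ is independent of $X_0$ and uniform on the cube of side $\ell:=\gamma^3e^{-2T}$ centred at $(\theta_0,0,0)$. For $k<k_T$, it passes from tick $k$ to tick $k+1$ in three stages.
\begin{enumerate}
\item[(a)] From $(z,x)$, it moves according to $G$ with probability
\[
\alpha_k(z,x):=\frac{\pi_\theta(x)}{2\pi_k(x)}\,\mathbb I\{\theta\in\mathcal B_k\}\le\frac23,
\]
and otherwise stays where it is.
\item[(b)] It is killed if the resulting state has $|\theta-\vartheta_{k+1}|>b$ or $|(A,t-t_{k+1})|>a/2$.
\item[(c)] Let $F$ be the density, with respect to $\pi_{k+1}$, of the $x$-marginal of the sub-probability law which survives (b). The process is killed with probability $(1-2/F(x))_+$.
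\end{enumerate}
Let $\mu_k(\ud z,\ud x):=\ud z\,\pi_k(\ud x)$. We denote by $f_k$ the density with respect to $\mu_k$ of the surviving law at tick $k$; it exists and is bounded by \eqref{eq:subinv} below. By construction,
\begin{equation}\label{eq:cap}
f_k(z,x)=0\ \text{ if }|\theta-\vartheta_k|>b,
\qquad
F_k(x):=\int f_k(z,x)\,\ud z\le2 .
\end{equation}

We realise the auxiliary process from a $G$-chain $(Z_i',X_i')_{i\ge0}$ and independent uniform variables which decide the moves and the killing. After $i$ moves its state is $(Z'_i,X'_i)$, and we write $Z_i'=(\theta_i',A_i',t_i')$. The random starting point serves only to make densities available, as the next lemma shows.

\begin{lemma}\label{lem:couple}
The $G$-chain can be coupled with Algorithm~\ref{alg} so that, on an event $\Omega_0$ of probability at least $1-\gamma$, we have for all $i\le\tau$
\[
X_i'=X_i,\qquad|\theta_i'-\theta_i|\le\gamma^2,\qquad|t_i'-i\gamma|\le\gamma^2,\qquad|A_i'-M_i|\le CT\gamma .
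\]
\end{lemma}

\begin{proof}
The measures $P_\theta(x,\cdot)$ and $P_{\theta'}(x,\cdot)$ have the common part $(\xi_\theta\wedge\xi_{\theta'})K+(r_\theta\wedge r_{\theta'})\delta_x$, whose mass is at least $1-2|\theta-\theta'|$. We couple the transitions through this part. As long as the two chains agree and $i\le\tau$,
\[
|\theta_i'-\theta_i|\le\ell d(1+\gamma)^i\le\gamma^2e^{-T}.
\]
Hence they separate by time $\tau$ with probability at most $2n\gamma^2e^{-T}\le\gamma$. The bound on $t_i'$ is immediate. Finally, $A_i'=A_0'+\gamma\sum_{j<i}\bar H_{\theta_j'}(X_j)$. Compare this with $M_i$, pairing the terms which contain the same $X_j$. There are two unpaired terms of size $O(\gamma)$, and at most $n$ differences of size $O(\gamma^2)$.
\end{proof}

\subsection{Approximate detailed balance}

We measure the failure of detailed balance at tick $k$ by
\[
\mathcal D_k:=\iint_{\theta\in\mathcal B_k}\Bigl(\sqrt{f_k(z,x)}-\sqrt{f_k(\Psi_{x,y}(z),y)}\Bigr)^2\,\ud z\,Q_k(\ud x,\ud y),
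\qquad
\Delta_k:=\sqrt{\mathcal D_k+\gamma}.
\]

\begin{lemma}\label{lem:entropy}
We have $\sum_{k<k_T}\Delta_k^2\le C\kappa$.
\end{lemma}

\begin{proof}
Write $\zeta=(z,x)$, and let $R:=(1-\alpha_k)I+\alpha_kG$ be the kernel of stage (a). The choice of $\alpha_k$ gives
\[
\alpha_k\mu_k=\tfrac12\,\mathbb I\{\theta\in\mathcal B_k\}\,\ud z\,\pi_\theta(\ud x).
\]
To compute $(\alpha_k\mu_k)G$, integrate first in $(A,t)$, which removes the translation in these variables. Then use $\pi_\theta P_\theta=\pi_\theta$ and change variables in $\theta$. The density of $(\alpha_k\mu_k)G$ with respect to $\mu_k$ at $(z',y)$ is
\[
\frac{\pi_\theta(y)}{2\pi_k(y)J(\theta,y)},
\qquad\text{where }\theta\in\mathcal B_k\text{ solves }\theta+\gamma H(\theta,y)=\theta',
\]
and is zero if there is no such $\theta$. This density is at most one everywhere, and at most $e^{3d\gamma}\alpha_k(z',y)$ if $\theta'\in\mathcal B_k$. Since $\mu_k\le e^{\gamma/2}\mu_{k+1}$, we obtain
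\begin{equation}\label{eq:subinv}
(\alpha_k\mu_k)G\le\mu_k,
\qquad
\mu_kR\le e^{4d\gamma}\mu_{k+1}\ \text{ on }\{\theta\in\mathcal B_k\}.
\end{equation}

For a finite measure with density $f$ with respect to $\mu$, write $\Ent(f\mu\mid\mu):=\int f\log f\,\ud\mu$. The variable $z$ never leaves a cube of volume $V:=(21T)^{2d+1}$, and the densities are bounded, so all the entropies below are finite.

Let $\rho_k:=f_k\mu_k$, and let $g$ be the density of $\rho_kR$ with respect to $\mu_kR$. The functions $f_k(\zeta)$ and $g(\zeta')$ have the same integral under $\mu_k(\ud\zeta)R(\zeta,\ud\zeta')$. The inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ therefore gives
\begin{align*}
\Ent(\rho_k\mid\mu_k)-\Ent(\rho_kR\mid\mu_kR)
&=\iint f_k(\zeta)\log\frac{f_k(\zeta)}{g(\zeta')}\,\mu_k(\ud\zeta)R(\zeta,\ud\zeta')\\
&\ge\frac13\int\bigl(\sqrt{f_k}-\sqrt g\bigr)^2\ud\mu_k\\
&\quad+\iint\bigl(\sqrt{f_k(\zeta)}-\sqrt{g(\zeta')}\bigr)^2(\alpha_k\mu_k)(\ud\zeta)G(\zeta,\ud\zeta').
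\end{align*}
By the first part of \eqref{eq:subinv} and the triangle inequality, the right-hand side is at least
\[
\frac16\iint\bigl(\sqrt{f_k(\zeta)}-\sqrt{f_k(\zeta')}\bigr)^2(\alpha_k\mu_k)(\ud\zeta)G(\zeta,\ud\zeta')\ge c\,\mathcal D_k,
\]
where the last step uses \eqref{eq:ratios}. The measure $\rho_kR$ is carried by $\{\theta\in\mathcal B_k\}$. Hence the second part of \eqref{eq:subinv} yields
\begin{equation}\label{eq:entstep}
\Ent(\rho_kR\mid\mu_{k+1})\le\Ent(\rho_k\mid\mu_k)-c\,\mathcal D_k+4d\gamma .
\end{equation}

It remains to account for the killing. Write $\rho_kR=\rho_{k+1}+\rho_k^\dagger$, and let $q_k$ be the mass of the killed part $\rho_k^\dagger$. The function $u\log u$ is superadditive. Together with Jensen's inequality, this gives
\[
\Ent(\rho_{k+1}\mid\mu_{k+1})-\Ent(\rho_kR\mid\mu_{k+1})\le-\Ent(\rho_k^\dagger\mid\mu_{k+1})\le q_k\log(V/q_k).
\]
Similarly, $-\Ent(\rho_{k_T}\mid\mu_{k_T})\le q_{k_T}\log(V/q_{k_T})$, where $q_{k_T}$ is the mass which survives to the end. The numbers $q_0,\ldots,q_{k_T}$ add up to one. Summing these inequalities and \eqref{eq:entstep}, we find
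\[
c\sum_{k<k_T}\mathcal D_k\le(2d+1)\log(1/\ell)+4d\gamma k_T+\log V+\log(k_T+1)\le C\kappa .
\]
Since $\gamma k_T\le5\kappa$, the claim follows.
\end{proof}

The next lemma is where the symmetry of $Q_k$ cancels the effect of the feedback.

\begin{lemma}\label{lem:balance}
Let $\chi(z,x,y)$ be a vector-valued function on $\{\theta\in\mathcal B_k\}$ which is symmetric in $(x,y)$, almost everywhere for $\ud z\,Q_k$. Suppose that $|\chi|\le\beta$ and that $\chi$ is $\beta\gamma^{-1/2}$-Lipschitz in $z$. Then, for bounded $\varphi$,
\begin{equation}\label{eq:balance}
\Bigl|\iint f_k(z,x)\,\chi(z,x,y)\cdot\bigl(\varphi(y)-\varphi(x)\bigr)\,\ud z\,Q_k(\ud x,\ud y)\Bigr|\le C\beta\Delta_k\sqrt{\cE_k(\varphi)} .
\end{equation}
If $\chi$ depends on $z$ only, then also
\begin{equation}\label{eq:average}
\Bigl|\int f_k(z,x)\,\chi(z)\cdot\varphi(x)\,\ud\mu_k\Bigr|\le C\beta\gamma^{-1/2}\Delta_k\,\eps_k(\varphi).
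\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the integral in \eqref{eq:balance}. Exchange $x$ and $y$, and then, for fixed $(x,y)$, replace the variable $z$ by $\Psi_{x,y}(z)$. This is legitimate because the image of $\Psi_{x,y}$ contains the support of $f_k(\cdot,y)$. Write $f=f_k(z,x)$, $f'=f_k(\Psi_{x,y}(z),y)$ and $\chi'=\chi(\Psi_{x,y}(z),x,y)$; the last is needed only where $f'>0$. Adding the two expressions for $\mathcal I$, we obtain
\[
2\mathcal I=\iint_{\theta\in\mathcal B_k}\bigl[(f-f')\chi+f'(\chi-J\chi')\bigr]\cdot\bigl(\varphi(y)-\varphi(x)\bigr)\,\ud z\,Q_k(\ud x,\ud y).
\]
By \eqref{eq:cap}, $\int f\,\ud z\le2$ and $\int f'\,\ud z\le3$. Factorise $f-f'=(\sqrt f-\sqrt{f'})(\sqrt f+\sqrt{f'})$. The Cauchy--Schwarz inequality then bounds the first term by $C\beta\sqrt{\mathcal D_k\,\cE_k(\varphi)}$. In the second term,
\[
|\chi-J\chi'|\le C\beta(\sqrt\gamma+d\gamma)\le C\beta\sqrt\gamma
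\]
by \eqref{eq:small}. As $Q_k$ has mass at most one, this term is at most $C\beta\sqrt{\gamma\,\cE_k(\varphi)}$. This proves \eqref{eq:balance}.

For \eqref{eq:average}, decompose $\varphi=\hat\varphi+\gamma^{-1}(I-P_k)\hat\varphi$ as in \eqref{eq:resolvent}. By \eqref{eq:cap}, the first part contributes at most $2\beta\eps_k(\varphi)$, and $\gamma^{-1/2}\Delta_k\ge1$. The second part is bounded by \eqref{eq:balance}, because $\cE_k(\hat\varphi)\le\gamma\,\eps_k(\varphi)^2$.
\end{proof}

\subsection{The law of the chain}\label{sec:marginal}

So far the bound $F_k\le2$ has been imposed by killing. We now show that this removes very little mass.

\begin{lemma}\label{lem:marginal}
For $\lambda\in\{0,1\}$ and $k\le k_T$,
\[
\pi_k\bigl((F_k-\lambda)_+^2\bigr)\le(1-\lambda)^2+C\kappa(\eps+\delta^2).
\]
The probability that the process is ever killed at stage \textup{(c)} is at most $C\kappa(\eps+\delta^2)$. If $\vartheta$ is constant, both bounds hold with $\eps$ replaced by zero.
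\end{lemma}

\begin{proof}
We follow the functional through one tick. Here $\|\cdot\|$ is the norm of $L^2(\pi_k)$.

\emph{The move.} Let $F'$ be the density with respect to $\pi_k$ of the $x$-marginal after stage (a). For bounded $\varphi$,
\[
\pi_k(F'\varphi)=\pi_k(F_k\varphi)+\frac12\iint f_k(z,x)\bigl(\varphi(y)-\varphi(x)\bigr)Q_\theta(\ud x,\ud y)\,\ud z .
\]
In particular $F'\le4$, by \eqref{eq:ratios} and \eqref{eq:cap}. If $Q_\theta$ is replaced by $Q_k$, the right-hand side becomes $\pi_k(\varphi\bar PF_k)$, where $\bar P:=(I+P_k)/2$. The error of this replacement has the form \eqref{eq:balance} with $\chi=\ud Q_\theta/\ud Q_k-1$. This function is symmetric because both kernels are reversible, and we may take $\beta=C\delta$ because $\delta\ge\sqrt\gamma$. Hence
\[
\pi_k(F'\varphi)\le\pi_k(\varphi\bar PF_k)+C\delta\Delta_k\sqrt{\cE_k(\varphi)} .
\]
Choose $\varphi:=(F'-\lambda)_+$ and let $\varphi_0:=(F_k-\lambda)_+$. The operator $\bar P$ is Markov and positive semidefinite, and $\pi_k(\varphi\bar P\varphi)=\|\varphi\|^2-\cE_k(\varphi)/2$. Therefore
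\begin{align*}
\|\varphi\|^2&\le\pi_k(\varphi\bar P\varphi_0)+C\delta\Delta_k\sqrt{\cE_k(\varphi)}\\
&\le\tfrac12\|\varphi\|^2-\tfrac14\cE_k(\varphi)+\tfrac12\|\varphi_0\|^2+C\delta\Delta_k\sqrt{\cE_k(\varphi)} .
\end{align*}
By Young's inequality,
\begin{equation}\label{eq:energy}
\|\varphi\|^2\le\|\varphi_0\|^2-\tfrac14\cE_k(\varphi)+C\delta^2\Delta_k^2 .
\end{equation}

\emph{The change of reference law.} The ratio $u:=\pi_{k+1}/\pi_k$ satisfies $u=1+(\vartheta_{k+1}-\vartheta_k)\cdot s_k+O(\gamma^2)$. Relative to $\pi_{k+1}$, the functional equals
\[
\pi_{k+1}\bigl((F'/u-\lambda)_+^2\bigr)=\pi_k\bigl((F'-\lambda u)_+^2/u\bigr).
\]
As a function of $u\in[1/2,2]$, the last integrand has a $C$-Lipschitz derivative. At $u=1$ this derivative is $-\psi$, where $\psi:=2\lambda\varphi+\varphi^2$. Since $0\le\varphi\le4$, we have $\|\psi\|\le C$ and $\cE_k(\psi)\le C\cE_k(\varphi)$. By \eqref{eq:dual}, the functional is therefore at most
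\[
\|\varphi\|^2+C\gamma\eps\Bigl(1+\sqrt{\cE_k(\varphi)/\gamma}\Bigr)+C\gamma^2
\le\|\varphi\|^2+\tfrac14\cE_k(\varphi)+C\gamma\eps .
\]
Combined with \eqref{eq:energy}, this shows that the functional has increased by at most $C(\delta^2\Delta_k^2+\gamma\eps)$. If $\vartheta$ is constant, then $u=1$ and the term $\gamma\eps$ is absent.

\emph{The killing.} Stage (b) decreases the marginal density pointwise, so it does not increase the functional. Stage (c) replaces a density $F$ by $F\wedge2$. It removes the mass $\pi_{k+1}((F-2)_+)$, and decreases the functional by at least twice this amount.

Both claims follow by summing over the ticks, using $F_0\equiv1$ and Lemma~\ref{lem:entropy}. For the second claim, take $\lambda=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}\label{sec:noiseproof}

We may assume that $\kappa(\eps+\delta^2)\le ca$ for a small absolute constant $c$. Since $a\le\delta$, $\kappa\ge dT$ and $\eps\ge\sqrt\gamma$, this gives $\delta\le c$ and $dT\sqrt\gamma\le ca$. In particular \eqref{eq:small} holds, and the error $CT\gamma$ in Lemma~\ref{lem:couple} is at most $a/2$.

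Let $W_k$ be the value of $(A,t-t_k)$ for the auxiliary process at tick $k$. If the process is killed between ticks $k$ and $k+1$, we freeze $W$ at the value $W_{k+1}$ tested in stage (b). Let $\mathcal V(w):=\sqrt{|w|^2+\gamma}$, so that $|\nabla\mathcal V|\le1$ and $|D^2\mathcal V|\le\gamma^{-1/2}$.

Given that the process is alive at tick $k$ in the state $(z,x)$, the increment $W_{k+1}-W_k$ is $O(\gamma)$. Its mean is $\frac\gamma2v_\theta(x)$, where
\[
v_\theta:=\Bigl(\frac{\pi_\theta}{\pi_k}\bar H_\theta,\ \frac{\pi_\theta}{\pi_k}-1\Bigr).
\]
Since $\mathcal V(W_0)\le2\sqrt\gamma$, a Taylor expansion gives
\begin{equation}\label{eq:V}
\E\,\mathcal V(W_{k_T})\le CT\sqrt\gamma+\frac\gamma2\sum_{k<k_T}\Bigl|\int f_k(z,x)\,\nabla\mathcal V(A,t-t_k)\cdot v_\theta(x)\,\ud\mu_k\Bigr| .
\end{equation}

To apply \eqref{eq:average}, we separate the variables $\theta$ and $x$ by linear interpolation. Let $\theta^0:=\vartheta_k$ and $\theta^j:=\vartheta_k+b\mathbf e_j$ for $1\le j\le d$, where $\mathbf e_j$ are the coordinate vectors. Put $\varphi_j:=(\pi_{\theta^j}/\pi_k)\bar H_{\theta^j}$. For every $\psi$ we have $\pi_k(\varphi_j\cdot\psi)=\pi_{\theta^j}(\bar H_{\theta^j}\cdot\psi)$. Thus \eqref{eq:dual} and \eqref{eq:ratios} give $\eps_k(\varphi_j)\le2\eps$.

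The second derivative of $\theta\mapsto v_\theta(x)$ is bounded by $C$ on $\mathcal B_k$. Writing $u:=\theta-\vartheta_k$, we obtain for $|u|\le b$
\[
v_\theta=\Bigl(\varphi_0+\sum_{j=1}^d\frac{u_j}b(\varphi_j-\varphi_0),\ u\cdot s_k\Bigr)+O\bigl(\sqrt d\,b^2\bigr).
\]
Consequently $\nabla\mathcal V\cdot v_\theta=\chi(z)\cdot\varphi(x)+O(\sqrt d\,\delta^2)$, where
\begin{align*}
\varphi&:=(\varphi_0,\ \varphi_1-\varphi_0,\ \ldots,\ \varphi_d-\varphi_0,\ s_k),\\
\chi&:=\Bigl(\nabla_A\mathcal V,\ \frac{u_1}b\nabla_A\mathcal V,\ \ldots,\ \frac{u_d}b\nabla_A\mathcal V,\ u\,\partial_t\mathcal V\Bigr).
\end{align*}
We have $\eps_k(\varphi)\le C\sqrt d\,\eps$. On $\{\theta\in\mathcal B_k\}$ the function $\chi$ is bounded by $C$, and it is $C\gamma^{-1/2}$-Lipschitz because $b\ge\sqrt\gamma$. By \eqref{eq:average}, the $k$th integral in \eqref{eq:V} is at most $C\sqrt d\,(\eps\gamma^{-1/2}\Delta_k+\delta^2)$ in absolute value.

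Lemma~\ref{lem:entropy} and the Cauchy--Schwarz inequality give $\sqrt\gamma\sum_k\Delta_k\le C\sqrt{T\kappa}$. Since $dT\le\kappa$, we conclude that
\begin{equation}\label{eq:W}
\E|W_{k_T}|\le\E\,\mathcal V(W_{k_T})\le C\kappa(\eps+\delta^2).
\end{equation}

Let $\Omega_1$ be the part of $\Omega_0$ on which $|W_{k_T}|\le a/2$ and no killing occurs at stage (c). By \eqref{eq:W} and Lemmas~\ref{lem:couple} and~\ref{lem:marginal},
\[
\P(\Omega_1^c)\le C\kappa(\eps+\delta^2)/a .
\]
We have $|W_0|\le\gamma^2\le a/2$, and $W$ is frozen as soon as its norm exceeds $a/2$. Hence $|W_k|\le a/2$ for all $k$ on $\Omega_1$. This has two consequences on $\Omega_1$.
\begin{enumerate}
\item[(1)] If the process survives to tick $k_T$, its clock reads at least $T+1/2$. It has then made more than $n$ moves.
\item[(2)] The process is not killed in a state $(Z_i',X_i')$ with $i\le\tau$ and $|\theta_i-\vartheta(i\gamma)|\le\delta$. Indeed, whenever such a state is tested in stage (b),
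\[
|\theta_i'-\vartheta_{k+1}|\le\gamma^2+\delta+|i\gamma-t_{k+1}|\le\delta+a/2+2\gamma^2<b .
\]
\end{enumerate}
It follows that the process makes at least $\tau$ moves, so $|A_j'|\le a/2$ for all $j\le\tau$. Lemma~\ref{lem:couple} then gives $\max_{j\le\tau}|M_j|\le a$ on $\Omega_1$. \qed

\section{Sampling and a converse}\label{sec:converse}

The chain in Algorithm~\ref{alg} is carried along in approximate equilibrium, even though it might never reach equilibrium if it were restarted.

\begin{theorem}\label{thm:sample}
In the setting of Theorem~\ref{thm:main}, let $U$ be uniform on $\{n-\lfloor\sqrt\delta/\gamma\rfloor,\ldots,n\}$ and independent of the algorithm. Then, for every measurable $E\subset\X$,
\[
\bigl|\P(X_U\in E)-\pi_{\vartheta(T)}(E)\bigr|\le C\sqrt p .
\]
\end{theorem}

\begin{proof}
We may assume that $p$ is small. Take $a$ as in the proof of Theorem~\ref{thm:main} and $\Omega_1$ as in Section~\ref{sec:noiseproof}. Then $\P(\Omega_1^c)\le Cp$, and on $\Omega_1$ we have $|\theta_i-\vartheta(i\gamma)|\le\delta$ for all $i\le n$.

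By (1) and (2) above, on $\Omega_1$ the auxiliary process leaves each state $(Z_i',X_i)$, $i\le n$, at some tick $k$ with $|t_k-i\gamma|\le\delta$. Different indices $i$ correspond to different ticks. For $i$ in the range of $U$, these ticks belong to
\[
\mathcal K:=\{k<k_T:\ T-\sqrt\delta-2\delta\le t_k\le T+\delta\}.
\]
This set has at most $2(1+4\sqrt\delta)\sqrt\delta/\gamma$ elements, while the range of $U$ has at least $\sqrt\delta/\gamma$.

For $k\in\mathcal K$, the probability that the process is alive at tick $k$, has $x\in E$ and moves is at most
\[
\tfrac12e^b\,\pi_k(F_k\mathbb I_E)\le\tfrac12\bigl(\pi_{\vartheta(T)}(E)+C\sqrt p\bigr).
\]
Here we used Lemma~\ref{lem:marginal} with $\lambda=1$, the bound $|\log(\pi_k/\pi_{\vartheta(T)})|\le3\sqrt\delta$, and $\delta\le p$. Summing over $\mathcal K$ gives $\P(X_U\in E)\le\pi_{\vartheta(T)}(E)+C\sqrt p$. The same bound for $E^c$ completes the proof.
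\end{proof}

We next show that accurate equilibrium averages of $H$ are necessary, even for staying at a root which has already been found.

\begin{theorem}\label{thm:converse}
Assume Condition~\ref{cond:reg} holds and $h(\theta_0)=0$. Let $d\sqrt\gamma\le\delta<1$, and suppose that $\cR$ contains the closed ball of radius $6\delta$ around $\theta_0$. Then
\[
\eps_{\theta_0}(\bar H_{\theta_0})^2\le C\Bigl[\P\Bigl(\max_{i\le1/\gamma}|\theta_i-\theta_0|>\delta\Bigr)+d\bigl(1+\log(1/\gamma)\bigr)\delta^2\Bigr].
\]
\end{theorem}

\begin{proof}
Let $\eta$ be the quantity in square brackets, and let $\eps_*:=\eps_{\theta_0}(\bar H_{\theta_0})\le1$. We may assume $\delta\le1/30$. Consider the auxiliary process with $T=1$, $\vartheta\equiv\theta_0$ and $a=\infty$, during its first $n=\lfloor1/\gamma\rfloor$ ticks. We drop the index from $\pi_k$, $P_k$, $Q_k$ and $\cE_k$.

The process makes at most $n$ moves. By Lemmas~\ref{lem:couple} and~\ref{lem:marginal}, it is killed with probability at most $C\eta$. Lemma~\ref{lem:marginal} with $\lambda=0$ then gives, for $k\le n$,
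\begin{equation}\label{eq:F}
\pi\bigl((F_k-1)^2\bigr)=\pi(F_k^2)-2\pi(F_k)+1\le C\eta .
\end{equation}

Let $H_0:=H(\theta_0,\cdot)=\bar H_{\theta_0}$ and $g:=\hat H_0$. By \eqref{eq:resolvent},
\[
|g|\le1,\qquad\pi(H_0\cdot g)=\eps_*^2,\qquad\pi(|g|^2)\le\eps_*^2,\qquad\cE(g)\le\gamma\eps_*^2 .
\]
We follow the correlation $L_k:=\int f_k(z,x)\,(\theta-\theta_0)\cdot g(x)\,\ud\mu_k$. It satisfies $L_0=0$ and $|L_n|\le C\delta\eps_*$. Stage (a) changes it by
\begin{multline*}
\frac12\iint f_k(z,x)\,(\theta-\theta_0)\cdot\bigl(g(y)-g(x)\bigr)\,Q_\theta(\ud x,\ud y)\,\ud z\\
+\frac\gamma2\iint f_k(z,x)\,H(\theta,y)\cdot g(y)\,\pi_\theta(\ud x)P_\theta(x,\ud y)\,\ud z .
\end{multline*}
By \eqref{eq:balance} with $\chi=(\theta-\theta_0)\,\ud Q_\theta/\ud Q$, the first term is $O(\delta\Delta_k\sqrt\gamma\,\eps_*)$.

In the second term, $|H(\theta,y)-H_0(y)|\le b$. Moreover $|r_\theta-r_{\theta_0}|\le b$, so by \eqref{eq:ratios}
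\[
\bigl|\pi_\theta(\ud x)P_\theta(x,\ud y)-\pi(\ud x)P(x,\ud y)\bigr|\le C\delta\bigl[Q(\ud x,\ud y)+\pi(\ud x)\delta_x(\ud y)\bigr].
\]
Using \eqref{eq:cap} and then \eqref{eq:F}, we see that the second term equals
\[
\frac\gamma2\Bigl[\pi\bigl(F_k\,P(H_0\cdot g)\bigr)+O(\delta\eps_*)\Bigr]=\frac\gamma2\bigl[\eps_*^2+O(\eps_*\sqrt\eta)\bigr].
\]

The killing changes $L$ by $O(\eta)$ in total. Now sum over $k<n$. We have $1/2\le n\gamma\le1$, and Lemma~\ref{lem:entropy} gives $\delta\sqrt\gamma\sum_k\Delta_k\le C\delta\sqrt\kappa\le C\sqrt\eta$. Hence $\eps_*^2\le C(\eps_*\sqrt\eta+\eta)$, which implies $\eps_*^2\le C\eta$.
\end{proof}

\section{Application: maximum likelihood estimation}\label{sec:app}

\subsection{Exponential families}

Let $\nu$ be a probability measure from which we can sample, and let $S:\X\to\R^d$ be a bounded statistic, scaled so that $|S|\le1/2$. Consider the family $\pi_\theta(\ud x)\propto e^{\theta\cdot S(x)}\nu(\ud x)$ and an observed mean $\bar S$ with $|\bar S|\le1/2$. The log-likelihood is
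\[
\mathcal L(\theta):=\theta\cdot\bar S-\log\nu(e^{\theta\cdot S}).
\]
With $H(\theta,x):=\bar S-S(x)$, Algorithm~\ref{alg} is the stochastic gradient method of Younes \cite{younes}, also known as persistent contrastive divergence \cite{tieleman}.

Let $P_\theta$ be either the Metropolis kernel with a fixed $\nu$-reversible proposal, or the random scan Gibbs sampler on a finite product space on which $\nu$ has full support. Then Condition~\ref{cond:reg} holds on all of $\R^d$. Indeed, $s_\theta=S-\pi_\theta(S)$ and $D^2\log\pi_\theta=-\operatorname{Cov}_{\pi_\theta}(S)$. For the Metropolis kernel, $\log\xi_\theta(x,y)=0\wedge\theta\cdot(S(y)-S(x))$. For the Gibbs sampler and $y\ne x$, the gradient of $\log\xi_\theta(x,y)$ is $S(y)$ minus a conditional mean of $S$.

Here $\bar H_\theta=-s_\theta$, so the upper bound and the converse involve the same function. Write $\MSE_m(\theta)$ for the mean square error of the equilibrium average of $S$ over $m$ steps of $P_\theta$.

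\begin{corollary}\label{cor:mle}
In this setting, the following hold for $T\ge1$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\theta_0=0$. Suppose that, for some $m\le1/\gamma$ and $\bar\eps\ge\sqrt\gamma$, we have $\MSE_m(\theta)\le\bar\eps^{\,2}$ at all points within distance $7\delta$ of the gradient flow $\vartheta([0,T])$. Then, with probability at least $1-CT\kappa(\bar\eps/\delta+\delta)$,
\[
\mathcal L(\theta_n)\ge\sup_{\theta\in\R^d}\Bigl[\mathcal L(\theta)-\frac{|\theta|^2}{2T}\Bigr]-\delta-\gamma .
\]
\item[(ii)] Let $\theta_0\in\R^d$, $\bar S=\pi_{\theta_0}(S)$ and $\delta\ge d\sqrt\gamma$. Suppose that the first $\lfloor1/\gamma\rfloor$ iterates stay within distance $\delta$ of $\theta_0$ with probability at least $1-\eta$. Then, for all $m\ge1/\gamma$,
\[
\MSE_m(\theta_0)\le C\bigl[\eta+d\bigl(1+\log(1/\gamma)\bigr)\delta^2\bigr].
\]
\end{enumerate}
\end{corollary}

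\begin{proof}
We have $h=\nabla\mathcal L$, and $\mathcal L$ is concave and $1$-Lipschitz. Hence $\Lambda=1$. For any $\theta$, concavity gives
\[
\frac{\ud}{\ud t}\,\frac12|\vartheta(t)-\theta|^2\le\mathcal L(\vartheta(t))-\mathcal L(\theta).
\]
Since $\mathcal L(\vartheta(t))$ is non-decreasing, $\mathcal L(\vartheta(T))\ge\mathcal L(\theta)-|\theta|^2/(2T)$. Claim (i) follows from Proposition~\ref{prop:eps}(i) and Theorem~\ref{thm:main}, with $\cR$ the open $7\delta$-neighbourhood of the flow. Claim (ii) follows from Theorem~\ref{thm:converse} and Proposition~\ref{prop:eps}(i).
\end{proof}

\subsection{Particle independent Metropolis--Hastings expectation maximisation}

We first bound the equilibrium error of an independence sampler by the second moment of its weights. The role of this moment for the asymptotic variance is known \cite{dl}, and the spectrum of the sampler was described by Liu \cite{liu}.

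\begin{proposition}\label{prop:imh}
Let $P_\theta$ be the independent Metropolis--Hastings kernel with proposal $q_\theta$ and positive weight $w:=\ud\pi_\theta/\ud q_\theta$. If $f$ is centred and $|f(x)-f(y)|\le2$ for all $x,y$, then
\[
\eps_\theta(f)^2\le4\gamma\,q_\theta(w^2).
\]
If $w$ is not almost surely constant, the spectral gap of $P_\theta$ is at most $1/\operatorname{ess\,sup}w$.
\end{proposition}

\begin{proof}
We have $Q_\theta(\ud x,\ud y)=\pi_\theta(\ud x)\pi_\theta(\ud y)/(w(x)\vee w(y))$. By the Cauchy--Schwarz inequality,
\begin{align*}
\pi_\theta(f\cdot\varphi)&=\frac12\iint\bigl(f(x)-f(y)\bigr)\cdot\bigl(\varphi(x)-\varphi(y)\bigr)\pi_\theta(\ud x)\pi_\theta(\ud y)\\
&\le\sqrt{4\pi_\theta(w)\,\cE_\theta(\varphi)} .
\end{align*}
The first claim follows from \eqref{eq:dual} and $\pi_\theta(w)=q_\theta(w^2)$. For the second, let $E=\{w>u\}$ with $1<u<\operatorname{ess\,sup}w$. Then $0<\pi_\theta(E)<1$ and $\cE_\theta(\mathbb I_E)\le\pi_\theta(E)\pi_\theta(E^c)/u$.
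\end{proof}

Consider a state space model with observations $y_1,\ldots,y_m$. As in \cite[Section~5.1]{av}, the variable $\theta$ is a running estimate of a sufficient statistic $S$ of the latent path. The model depends on $\theta$ through the maximisation step of the EM algorithm. Denote by $g_{j,\theta}$ the likelihood of $y_j$ as a function of the $j$th latent state.

The state $x$ consists of all the particles $x_j^l$ and ancestor indices of a bootstrap particle filter with $N$ particles and multinomial resampling. Let $q_\theta$ be its law, and let
\[
\hat Z_\theta(x):=\prod_{j=1}^m\frac1N\sum_{l=1}^Ng_{j,\theta}(x_j^l).
\]
This is an unbiased estimate of the likelihood $Z_\theta$. The PIMH kernel $P_\theta$ is the independence sampler with proposal $q_\theta$ and weight $w=\hat Z_\theta/Z_\theta$. Both estimates in its acceptance ratio are evaluated at the current $\theta$. The update $H(\theta,x)$ is the weighted average of $S$ over the $N$ ancestral paths, minus $\theta$. By \cite{adh}, $h(\theta)+\theta$ is the exact smoothing expectation of $S$. Thus the mean flow is the EM flow, and it does not depend on $N$.

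\begin{condition}\label{cond:ssm}
The set $\cR$ is convex, and there is a constant $c_0\ge1$ with the following properties. We have $|S|\le c_0$, and $|\theta|\le c_0$ on $\cR$. For $\theta\in\cR$, the initial density, the transition densities and the functions $g_{j,\theta}$ take values in $[1/c_0,c_0]$. They are twice continuously differentiable in $\theta$, with first and second derivatives bounded by $c_0$.
\end{condition}

The bound on $S$ corresponds to averaging the statistic over time. The condition excludes models with unbounded log-derivatives, such as the Poisson count example of \cite{av}.

\begin{proposition}\label{prop:pimh}
Assume Condition~\ref{cond:ssm} holds and take $N=m$. Let $T\ge1$ and $\delta\in(0,1)$, and suppose that $\cR$ contains the closed $6\delta$-neighbourhood of the EM flow $\vartheta([0,T])$. Then Algorithm~\ref{alg} satisfies
\[
\P\Bigl(\max_{i\le n}|\theta_i-\vartheta(i\gamma)|>\delta\Bigr)\le C_0\,m^6\Lambda T\kappa\Bigl(\frac{\sqrt\gamma}\delta+\delta\Bigr),
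\]
where $C_0$ depends only on $c_0$.
\end{proposition}

\begin{proof}
We let $C_0$ change from line to line. The function $\log q_\theta(x)$ is a sum of at most $2mN$ logarithms of latent densities and normalised weights. The function $\log\hat Z_\theta(x)$ is a sum of $m$ logarithms of averages. Each of these terms has first and second derivatives bounded by $C_0$.

Since $Z_\theta=q_\theta(\hat Z_\theta)$, the first and second derivatives of $\log Z_\theta$ are bounded by $C_0mN$ and $C_0(mN)^2$, respectively. The update $H$ and its first two derivatives are bounded by $C_0$. Finally, we can take $K(x,\cdot)=q_{\theta_0}$ and
\[
\xi_\theta(x,y)=\frac{q_\theta(y)}{q_{\theta_0}(y)}\Bigl(1\wedge\frac{\hat Z_\theta(y)}{\hat Z_\theta(x)}\Bigr).
\]
Thus Remark~\ref{rem:scale} applies with $B=C_0$ and $L=C_0m^2$.

Next we bound $q_\theta(w^2)$. Estimates of this kind are due to C\'erou, Del Moral and Guyader \cite{cdg}; we include the short argument available in the bounded case. Let $\beta_j$ be the likelihood of $y_j,\ldots,y_m$ as a function of the $j$th latent state. Then $\sup\beta_j/\inf\beta_j\le c_0^4$. Under $q_\theta$, the variables
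\[
\mathcal M_j:=\frac1{Z_\theta}\Bigl(\prod_{i<j}\frac1N\sum_lg_{i,\theta}(x_i^l)\Bigr)\frac1N\sum_l\beta_j(x_j^l),\qquad\mathcal M_0:=1,
\]
form a martingale with $\mathcal M_m=w$. Conditionally on the past, $\mathcal M_j/\mathcal M_{j-1}$ is an average of $N$ independent variables with mean one and values in $[0,c_0^4]$. Hence
\[
q_\theta(w^2)\le(1+c_0^4/N)^m\le e^{c_0^4}.
\]

By Proposition~\ref{prop:imh}, the rescaled algorithm has $\eps\le C_0\sqrt{BL\gamma}$. The claim is trivial unless $BL\gamma<1$ and $L\delta<1$. In that case Theorem~\ref{thm:main} bounds the probability by
\[
C_0\Lambda(BL)^2T\kappa\Bigl(\frac{\sqrt{BL\gamma}}{L\delta}+L\delta\Bigr),
\]
which implies the stated bound.
\end{proof}

\begin{remark}
The transition densities are positive, so for every $N$
\[
\operatorname{ess\,sup}w=\prod_{j=1}^m\frac{\operatorname{ess\,sup}g_{j,\theta}}{p_\theta(y_j\mid y_1,\ldots,y_{j-1})},
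\]
where the denominators are the predictive likelihoods. Suppose that a fixed proportion of these factors exceed a fixed number greater than one. Then, by Proposition~\ref{prop:imh}, the spectral gap is exponentially small in $m$. Any guarantee which grows with the relaxation time is exponential in $m$ for such models. The bound of Proposition~\ref{prop:pimh} is polynomial in $m$ whenever $d$, $T$ and $\Lambda$ are.
\end{remark}

\begin{remark}
The equilibrium start can be replaced by a burn-in at fixed $\theta_0$ whose length does not depend on $m$. Let $v:=q_{\theta_0}(w^2)$. As in \cite{mddj}, couple chains started from $q_{\theta_0}$ and $\pi_{\theta_0}$ using common proposals and uniform variables. They meet when the chain with the larger weight accepts, and the larger weight does not change before then.

For $u\ge2v$, that weight exceeds $u$ with probability at most $2v/u$. Otherwise the meeting probability at each step is at least $q_{\theta_0}(w\wedge u)/u\ge1/(2u)$. After $j$ steps the total variation distance from $\pi_{\theta_0}$ is therefore at most $2v/u+e^{-j/(2u)}$, and Remark~\ref{rem:start} applies.
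\end{remark}

\end{document}
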